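\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ztr}{\mathbb{Z}_{tr}}
\newcommand{\Ytr}{\mathbb{Y}_{tr}}
\newcommand{\Zb}{\bar{\mathbb{Z}}}

\title{Stochastic Model Predictive Control for tracking:\\ a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Mark and Liu states that their stochastic predictive controller is recursively feasible, meets its chance constraints in closed loop, and steers the expected output to the best admissible reference. Two scalar examples show that the last two claims are false as printed. We give a short proof of a corrected theorem with three amendments, none of which can be omitted: the tightening is indexed by closed-loop time, the cheaper of the two initializations is used, and the target is taken among the steady-states of the terminal set. For Chebyshev tightening, the chance constraints follow from a second-moment inequality, without unimodality. Convergence follows from a convexity argument on each sample path. It is proved for terminal sets that are ellipsoidal, or convex with a uniform margin, provided that the output determines the steady-state or the disturbance seen at the output has no atoms.
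\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) for tracking optimizes over an artificial steady-state, so that a change of setpoint cannot destroy feasibility \cite{limon08}. Under unbounded noise, the measured state itself can make the problem infeasible. A common remedy is to start the prediction either from the measurement or from the previous prediction \cite{farina13,hewing18}. This switch depends on the noise, and so the closed-loop error is no longer a linear process.

Mark and Liu \cite{mark21} combine these two ideas for networks of linear systems. Their Theorem~1 asserts recursive feasibility, closed-loop chance constraint satisfaction and convergence of the expected output. Its proof uses the unimodality results of \cite{hewing18}, a Lipschitz bound on the value function, an expected cost estimate split by mode, and a lemma of \cite{limon10} on optimal steady-states.

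\subsubsection*{Similar work}
Hewing and Zeilinger \cite{hewing18} prove closed-loop chance constraints for central convex unimodal noise. K\"ohler and Zeilinger \cite{koehler22} extend this to interpolated initial states. Like \cite{hewing20}, they index the tightening by closed-loop time, and they warn that schemes which restart the index do not in general have closed-loop guarantees. The closest precedent for our second-moment bound is the variance comparison of Schl\"uter and Allg\"ower \cite{schlueter23}, made in a Gaussian setting. Choosing the initialization by cost is due to Farina et al.\ \cite{farina13}. Moving the artificial steady-state slightly towards the optimal one is the standard device of Limon et al.\ \cite{limon08,limon10,limon24}. The tracking problem also appears in the dissertation \cite{mark23}; we examine only the statement in \cite{mark21}.

\subsubsection*{Contribution}
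We do not prove \cite[Thm.~1]{mark21} as printed, because it is false. We prove its three conclusions, under the assumptions stated below, after the following amendments.
\begin{enumerate}
\item Stage $t$ of the problem at time $k$ is tightened by the $(k+t)$-step reachable set instead of the $t$-step set.
\item The initialization with the lower cost is used. This is the literal reading of the optimization problem in \cite{mark21}, whose text instead favors the measurement whenever it is feasible.
\item The limit is the best output among the steady-states contained in the terminal set.
\end{enumerate}
Each amendment is needed even when the other two are made. The proof uses none of the four tools listed above. It needs only Markov's inequality, convexity and bounded convergence. The optional sharper tightening for Gaussian noise is also covered, and for it alone we use Anderson's inequality, as in \cite{hewing18}.

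\subsubsection*{Outline}
Sections~\ref{sec:pre} and~\ref{sec:mpc} describe the system and the controller. Section~\ref{sec:main} states the theorem, and Section~\ref{sec:ex} gives the counterexamples. The theorem is proved in the appendix.

\section{Preliminaries and problem statement}\label{sec:pre}
\subsection{Notations}
We write $\|x\|_P^2=x^\top Px$ and $\mathbb{A}\ominus\mathbb{B}=\{a \mid a+\mathbb{B}\subseteq\mathbb{A}\}$. Symmetric matrices are compared in the semidefinite order. Entries are written $[x]_j$ and $[A]_{j,j}$, and a pair $(x,u)$ is read as a stacked vector.

\subsection{Stochastic dynamics and chance constraints}
After stacking its subsystems, the network reads
\begin{equation*}
x(k+1)=Ax(k)+Bu(k)+w(k),\quad y(k)=Cx(k),
\end{equation*}
with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$ and a given $x(0)$. There are finitely many chance constraints
\begin{equation}\label{eq:cc}
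\Prob\big(D_i(x(k),u(k))\in\mathbb{D}_i\big)\ge p_i .
\end{equation}
Here $p_i\in(0,1)$, $\mathbb{D}_i$ is a closed polyhedron, and the matrix $D_i$ selects $d_i$ states or $d_i$ inputs. This covers the neighborhood constraints of \cite{mark21} as well as global ones. Let $\mathbb{X}\times\mathbb{U}$ be the set of pairs with $D_i(x,u)\in\mathbb{D}_i$ for all $i$.

\begin{assum}\label{as:basic}
The $w(k)$ are i.i.d.\ with mean zero and covariance $\Sigma^w>0$. The sets $\mathbb{X}$ and $\mathbb{U}$ are compact. A gain $K$ is given such that $A_K=A+BK$ is Schur stable.
\end{assum}

\section{Stochastic MPC for reference tracking}\label{sec:mpc}
\subsection{Controller structure}
At time $k$ the controller plans a nominal trajectory
\begin{equation}\label{eq:nom}
z(t+1|k)=Az(t|k)+Bv(t|k),\quad 0\le t<N,
\end{equation}
where $N\ge1$, and applies
\begin{equation}\label{eq:u}
u(k)=v(0|k)+Ke(k),\quad e(k)=x(k)-z(0|k).
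\end{equation}

\subsection{Steady-states and objective function}
A steady-state is a pair $s=(z_s,v_s)$ with $z_s=Az_s+Bv_s$. A \emph{plan} is a trajectory \eqref{eq:nom} together with a steady-state. Its cost is
\begin{equation*}
J=\sum_{t=0}^{N-1}\ell(z(t|k),v(t|k),s)+\|z(N|k)-z_s\|_P^2+J_o(s),
\end{equation*}
where
\begin{align*}
\ell(z,v,s)&=\|z-z_s\|_Q^2+\|v-v_s\|_R^2,\\
J_o(s)&=\|Cz_s-y_{ref}\|_T^2 .
\end{align*}
The weights satisfy $P,Q,R,T>0$ and
\begin{equation}\label{eq:lyap}
A_K^\top PA_K-P\le-Q-K^\top RK.
\end{equation}

\subsection{Chance constraint reformulation}
Let $\Sigma_0=0$ and $\Sigma_{t+1}=A_K\Sigma_tA_K^\top+\Sigma^w$. Fix matrices with
\begin{equation*}
\Sigma_t\le\hat\Sigma_t\le\hat\Sigma_\infty\quad\text{for all }t\ge0.
\end{equation*}
One may take the increasing sequence $\Sigma_t$ and its limit, or block diagonal upper bounds for a distributed design. Put $G_i=D_i\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$. For $t=0,1,\dots,\infty$, the Probabilistic Reachable Sets and the tightened constraints are
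\begin{align*}
\mathcal{R}_{i,t}&=\{\eta\in\mathbb{R}^{d_i}\mid[\eta]_j^2\le\gamma_i[G_i\hat\Sigma_tG_i^\top]_{j,j}\ \forall j\},\\
\Zb_t&=\{(z,v)\mid D_i(z,v)\in\mathbb{D}_i\ominus\mathcal{R}_{i,t}\ \forall i\}.
\end{align*}
We require $\gamma_i\ge d_i/(1-p_i)$. For Gaussian noise it is enough that $\gamma_i\ge\chi^2_{d_i}(p_i)$, the $p_i$-quantile of the chi-squared law with $d_i$ degrees of freedom. Both choices in \cite{mark21} are thus included. Note that $\Zb_\infty\subseteq\Zb_t\subseteq\mathbb{X}\times\mathbb{U}$.

\subsection{Terminal set for tracking}
The terminal set $\Ztr\subseteq\mathbb{R}^{2n+m}$ is closed, and every $(\Delta,s)\in\Ztr$ satisfies
\begin{equation}\label{eq:term}
(A_K\Delta,s)\in\Ztr,\qquad s+(\Delta,K\Delta)\in\Zb_\infty .
\end{equation}
Its steady-states and their outputs are
\begin{align*}
\mathbb{S}&=\{s\text{ steady-state}\mid(0,s)\in\Ztr\},\\
\Ytr&=\{Cz_s\mid s\in\mathbb{S}\}.
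\end{align*}
By \eqref{eq:term}, $\mathbb{S}$ is a compact subset of $\Zb_\infty$. Hence $\Ytr$ is contained in the set $\bar{\mathbb{Y}}_s$ of \cite{mark21}, which consists of the outputs of all steady-states in $\Zb_\infty$.

\subsection{Initial constraints}
We set $z(0|0)=x(0)$. For $k\ge1$, either $z(0|k)=x(k)$ (Mode~1) or $z(0|k)=z(1|k-1)$ (Mode~2). An \emph{initialization rule} selects a mode in which the problem below is feasible, whenever there is one. The \emph{measurement-first rule} takes Mode~1 if it is feasible. The \emph{lowest-cost rule} takes a feasible mode with the smallest optimal cost.

\subsection{MPC optimization problem}
Given $z(0|k)$, the controller solves
\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{\text{plans}}\quad&J\\
\text{s.t.}\quad&(z(t|k),v(t|k))\in\Zb_{k+t},\quad0\le t<N,\label{eq:stage}\\
&(z(N|k)-z_s,s)\in\Ztr.
\end{align}
\end{subequations}
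We write $J^*(k)$ for the optimal cost and $s(k)=(z_s(k),v_s(k))$ for the optimal steady-state. Modes and minimizers are chosen as measurable functions of $x(0),\dots,x(k)$.

In \cite{mark21}, constraint \eqref{eq:stage} has $\Zb_t$ in place of $\Zb_{k+t}$. The two problems agree at $k=0$, so they have the same feasible initial states.

\section{Main result}\label{sec:main}
Two further assumptions are used for convergence only.

\begin{assum}\label{as:term}
One of the following holds.
\begin{itemize}
\item[(a)] $\Ztr=\{(\Delta,s)\mid\|\Delta\|_{P_f}^2+\|s\|_W^2\le1\}$ with $P_f,W>0$.
\item[(b)] $\Ztr$ is convex and contains $\{\|\Delta\|\le\epsilon\}\times\mathbb{S}$ for some $\epsilon>0$.
\end{itemize}
\end{assum}

\begin{assum}\label{as:out}
One of the following holds.
\begin{itemize}
\item[(a)] A steady-state $s$ is determined by its output $Cz_s$.
\item[(b)] The law of $Cw(0)$ has no atoms.
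\end{itemize}
\end{assum}

Assumption~\ref{as:term}(a) covers the terminal set designed in \cite{mark21}. Assumption~\ref{as:out}(a) is not stated there, although the steady-state is represented by its output in the optimization. Assumption~\ref{as:out}(b) holds whenever $C\ne0$ and the noise has a density.

\begin{theorem}\label{thm}
Let Assumption~\ref{as:basic} hold and let Problem~\eqref{eq:mpc} be feasible at $k=0$.
\begin{itemize}
\item[(i)] Under every initialization rule, Problem~\eqref{eq:mpc} is feasible and the closed loop satisfies \eqref{eq:cc} for all $k\ge0$.
\item[(ii)] Under the lowest-cost rule and Assumptions~\ref{as:term} and~\ref{as:out},
\begin{equation*}
\lim_{k\to\infty}\E\{y(k)\}=y^*:=\arg\min_{y\in\Ytr}\|y-y_{ref}\|_T^2 .
\end{equation*}
In particular, the limit is $y_{ref}$ if $y_{ref}\in\Ytr$.
\end{itemize}
\end{theorem}

\begin{remark}
The limit claimed in \cite{mark21} is the minimizer over $\bar{\mathbb{Y}}_s$. It equals $y^*$ exactly when it lies in $\Ytr$. Thus, in the setting of (ii), the theorem yields the claimed limit in every case in which that claim is true.
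\end{remark}

\begin{remark}
No structure is imposed on $K$, the weights or the $\hat\Sigma_t$, so the theorem applies to distributed designs. Part (i) also allows $y_{ref}$ to change with time, since $y_{ref}$ enters no constraint.
\end{remark}

\section{Numerical examples}\label{sec:ex}
Both examples are scalar and can be checked by hand. They use $B=C=Q=R=T=N=1$, equality in \eqref{eq:lyap}, exact covariances and an ellipsoidal terminal set. The state and input constraints each have level $11/12$, so that $\gamma_i=12$. The noise is uniform on a symmetric interval, hence central convex unimodal. All assumptions of \cite{mark21} and of this paper hold.

\subsection{The index of the tightening}
Let $A=0.605$ and $K=-0.005$, so that $A_K=0.6$ and $P>1$. Let $w$ be uniform on $[-40,40]$, $\mathbb{X}=[-200,200]$ and $\mathbb{U}=[-1,1]$. Then $12\Sigma_\infty=100^2$ and $\Zb_\infty=[-100,100]\times[-\frac12,\frac12]$. On
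\begin{equation*}
\Ztr=\{\Delta^2/100+16z_s^2+16v_s^2\le1\}
\end{equation*}
we have $|\Delta|\le10$ and $|z_s|,|v_s|\le\frac14$, so \eqref{eq:term} holds.

Use the tightening of \cite{mark21}. The only stage constraint is then $(z,v)\in\Zb_0=\mathbb{X}\times\mathbb{U}$, where $(z,v)=(z(0|k),v(0|k))$. Take $y_{ref}=0$ and $x(0)=15$, which is feasible with $v=-1$ and $s=0$.

If $z\ge5$, every optimal plan has $v=-1$. Indeed, for all $v\in\mathbb{U}$ the terminal deviation $\Delta=Az+v-z_s$ exceeds $\frac54$, while $v-v_s\ge-\frac54$. Hence
\begin{equation*}
\partial J/\partial v=2(v-v_s)+2P\Delta>0,
\end{equation*}
and lowering $v$ reduces $|\Delta|$, which preserves feasibility. In particular $z(1|0)=8.075$.

With probability $0.35$ we have $w(0)>12$, and then $x(1)>20$. Mode~1 would give $\Delta>12.1-1.25>10$, so every rule takes Mode~2. Thus $v(0|1)=-1$ and $u(1)=-1-0.005\,w(0)\notin\mathbb{U}$. Consequently
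\begin{equation*}
\Prob(u(1)\in\mathbb{U})\le0.65<11/12 .
\end{equation*}
The gap in \cite{mark21} is that its Lemma~2 places $e(k)$ in the $k$-step reachable set, whereas the applied stage is tightened by the $0$-step set $\{0\}$.

\subsection{The target set and the initialization rule}
Let $A=K=0$, so that $P=1$. Let $w$ be uniform on $[-1,1]$, $\mathbb{X}=[-4,4]$, $\mathbb{U}=[-2,2]$ and $x(0)=0$. Then $\Zb_\infty=[-2,2]^2$. On
\begin{equation*}
\Ztr=\{\Delta^2+(z_s^2+v_s^2)/2\le1\}
\end{equation*}
we have $|z_s+\Delta|\le\sqrt3$ and $|v_s|\le\sqrt2$, so \eqref{eq:term} holds. Steady-states have $z_s=v_s$, which gives $\bar{\mathbb{Y}}_s=[-2,2]$ and $\Ytr=[-1,1]$. The cost is
\begin{equation*}
J=(z-z_s)^2+2(v-z_s)^2+(z_s-y_{ref})^2 .
\end{equation*}
For $|z|\le2$ and either indexing of the tightening, the problem is feasible and its solution is
\begin{equation*}
v=z_s=\operatorname{sat}\big((z+y_{ref})/2\big),
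\end{equation*}
where $\operatorname{sat}$ is the projection onto $[-1,1]$. Since $x(k+1)=v(0|k)+w(k)$, both modes always have $|z|\le2$. Moreover, $\E\{y(k+1)\}=\E\{v(0|k)\}$.

First take $y_{ref}=1.5\in\bar{\mathbb{Y}}_s$. Under every rule $\E\{y(k)\}\le1$, so $\Ytr$ cannot be replaced by $\bar{\mathbb{Y}}_s$.

Next take $y_{ref}=0.9\in\Ytr$ and the measurement-first rule. For $k\ge1$ we have $z(0|k)=x(k)\le1+w(k-1)$, and so
\begin{equation*}
\E\{y(k+1)\}\le\E\{\operatorname{sat}(1+w/2)\}=7/8<0.9 .
\end{equation*}
This rule therefore leaves a permanent bias. The cost estimate in \cite{mark21} does not exclude such a bias, because it contains a positive noise term that does not decay.

\subsection{Conclusion}
The theorem of \cite{mark21} fails as printed. With three amendments, and under Assumptions~\ref{as:basic}--\ref{as:out}, its conclusions follow from two facts. Resetting the error to zero cannot increase its second moment, and choosing the cheaper mode makes the cost nonincreasing on every sample path.

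\appendix
\subsection{Auxiliary lemma for closed-loop chance constraints}
\begin{lemma}\label{lem}
Let Assumption~\ref{as:basic} hold. Suppose that $e(0)=0$, that $e(k)$ is a measurable function of $w(0),\dots,w(k-1)$, and that
\begin{equation}\label{eq:reset}
e(k+1)\in\{0,f(k)\},\quad f(k):=A_Ke(k)+w(k).
\end{equation}
Then $\Prob(G_ie(k)\in\mathcal{R}_{i,k})\ge p_i$ for all $i$ and $k$.
\end{lemma}

\begin{proof}
In both cases of \eqref{eq:reset},
\begin{equation*}
e(k+1)e(k+1)^\top\le f(k)f(k)^\top .
\end{equation*}
Since $w(k)$ is centered and independent of $e(k)$, the matrices $M_k=\E\{e(k)e(k)^\top\}$ satisfy $M_{k+1}\le A_KM_kA_K^\top+\Sigma^w$. By induction, $M_k\le\Sigma_k\le\hat\Sigma_k$. By Markov's inequality, $G_ie(k)$ violates each of the $d_i$ bounds defining $\mathcal{R}_{i,k}$ with probability at most $1/\gamma_i$. (If a bound is zero, that coordinate vanishes almost surely.) The union bound proves the lemma when $\gamma_i\ge d_i/(1-p_i)$.

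\emph{Gaussian option.} Here we follow the argument of \cite[Thm.~3]{hewing18}. Anderson's inequality \cite{anderson55} states that $\Prob(a+\xi\in\Omega)\le\Prob(\xi\in\Omega)$ for a centered Gaussian vector $\xi$, a closed convex set $\Omega=-\Omega$ and any vector $a$. Take $\Omega=\{e\mid G_ie\in\mathcal{R}_{i,k}\}$ and $\xi_t\sim\mathcal{N}(0,\Sigma_t)$, and put
\begin{equation*}
g_t(a)=\Prob(A_K^ta+\xi_t\in\Omega).
\end{equation*}
Then $g_t$ is largest at $0$. Also $\E\{g_t(A_Ka+w)\}=g_{t+1}(a)$, because $\Sigma_{t+1}=\Sigma_t+A_K^t\Sigma^w(A_K^t)^\top$. By \eqref{eq:reset},
\begin{equation*}
\E\{g_t(e(j+1))\}\ge\E\{g_t(f(j))\}=\E\{g_{t+1}(e(j))\}.
\end{equation*}
Applying this $k$ times gives
\begin{equation*}
\Prob(e(k)\in\Omega)=\E\{g_0(e(k))\}\ge g_k(0)=\Prob(\xi_k\in\Omega).
\end{equation*}
Finally, $G_i\xi_k$ has the law of $\Gamma^{1/2}\zeta$, where $\Gamma=G_i\Sigma_kG_i^\top$ and $\zeta$ is standard normal in $\mathbb{R}^{d_i}$. By Cauchy--Schwarz, $[\Gamma^{1/2}\zeta]_j^2\le[\Gamma]_{j,j}\|\zeta\|^2$. Hence $\Prob(\xi_k\in\Omega)\ge\Prob(\|\zeta\|^2\le\gamma_i)\ge p_i$.
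\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
For a steady-state $s$ with $(\Delta,s)\in\Ztr$, consider the \emph{terminal trajectory}
\begin{equation*}
(z_t,v_t)=s+(A_K^t\Delta,KA_K^t\Delta),\quad t\ge0 .
\end{equation*}
It obeys the nominal dynamics. By \eqref{eq:term}, it stays in $\Zb_\infty$ and satisfies $(z_t-z_s,s)\in\Ztr$. Summing \eqref{eq:lyap} along it gives, for every $\tau\ge1$,
\begin{equation}\label{eq:tail}
\sum_{t=0}^{\tau-1}\ell(z_t,v_t,s)+\|z_\tau-z_s\|_P^2\le\|\Delta\|_P^2 .
\end{equation}
Since $z_t\to z_s$ and $\Ztr$ is closed, we also have $s\in\mathbb{S}$. The feasible set of \eqref{eq:mpc} is therefore compact, and a minimizer exists whenever it is nonempty.

\subsection*{Recursive feasibility}
Remove the first stage of the optimal plan at time $k$, keep $s(k)$, and append one step of the terminal trajectory. The new plan starts at $z(1|k)$. Its stage $t$ lies in $\Zb_{k+1+t}$, and it meets the terminal constraint. So Mode~2 is feasible at time $k+1$. By \eqref{eq:tail} with $\tau=1$, this plan costs at most $J^*(k)-\ell_k$, where $\ell_k=\ell(z(0|k),v(0|k),s(k))$.

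\subsection*{Closed-loop chance constraints}
By \eqref{eq:nom} and \eqref{eq:u},
\begin{equation}\label{eq:pred}
x(k+1)-z(1|k)=A_Ke(k)+w(k),
\end{equation}
so \eqref{eq:reset} holds under every rule. Moreover,
\begin{equation*}
D_i(x(k),u(k))=D_i(z(0|k),v(0|k))+G_ie(k).
\end{equation*}
The first term lies in $\mathbb{D}_i\ominus\mathcal{R}_{i,k}$ by \eqref{eq:stage}. The second lies in $\mathcal{R}_{i,k}$ with probability at least $p_i$ by Lemma~\ref{lem}. This proves (i).

\subsection*{Convergence}
Fix a sample path. Under the lowest-cost rule, the shifted plan gives $0\le J^*(k+1)\le J^*(k)-\ell_k$. Hence $\sum_k\ell_k<\infty$, and since $Q,R>0$,
\begin{equation}\label{eq:gap}
(z(0|k),v(0|k))-s(k)\to0 .
\end{equation}

\subsection*{Optimality of the steady-state}
The set $\Ytr$ is nonempty, compact and convex, so $y^*$ exists and is unique. Choose $s^*=(z^*,v^*)\in\mathbb{S}$ with $Cz^*=y^*$. On the same sample path, let $\bar s=(\bar z,\bar v)\in\mathbb{S}$ be the limit of a subsequence of $s(k)$. By \eqref{eq:gap}, $z(0|k)\to\bar z$ along this subsequence.

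We claim that $J_o(\bar s)\le J_o(s^*)$. We may assume $\bar s\ne s^*$. Consider the steady-states
\begin{equation*}
s_\lambda=(z_\lambda,v_\lambda)=(1-\lambda)\bar s+\lambda s^*,\quad0<\lambda<1.
\end{equation*}
For each sufficiently small $\lambda$,
\begin{equation}\label{eq:room}
(z-z_\lambda,s_\lambda)\in\Ztr\quad\text{for all $z$ near $\bar z$.}
\end{equation}
Under Assumption~\ref{as:term}(b), this holds because $s_\lambda\in\mathbb{S}$ and $\bar z-z_\lambda=\lambda(\bar z-z^*)$. Under Assumption~\ref{as:term}(a), we have $\|\bar s\|_W,\|s^*\|_W\le1$, and \eqref{eq:room} follows from
\begin{multline*}
\|\bar z-z_\lambda\|_{P_f}^2+\|s_\lambda\|_W^2\\
\le\lambda^2\|\bar z-z^*\|_{P_f}^2+1-\lambda(1-\lambda)\|\bar s-s^*\|_W^2<1 .
\end{multline*}

Fix such a $\lambda$. For large $k$ in the subsequence, \eqref{eq:room} shows that the terminal trajectory from $z(0|k)$ with steady-state $s_\lambda$ is a feasible plan. By \eqref{eq:tail} with $\tau=N$,
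\begin{equation*}
J_o(s(k))\le J^*(k)\le\|z(0|k)-z_\lambda\|_P^2+J_o(s_\lambda).
\end{equation*}
Passing to the limit and using the convexity of $J_o$, we get
\begin{equation*}
J_o(\bar s)\le\lambda^2\|\bar z-z^*\|_P^2+(1-\lambda)J_o(\bar s)+\lambda J_o(s^*).
\end{equation*}
Thus $J_o(\bar s)\le J_o(s^*)+\lambda\|\bar z-z^*\|_P^2$, and letting $\lambda\to0$ proves the claim.

So every cluster point of $s(k)$ has output $y^*$. Since $\mathbb{S}$ is compact, $Cz_s(k)\to y^*$. By \eqref{eq:gap},
\begin{equation}\label{eq:nomlim}
Cz(0|k)\to y^*\quad\text{on every sample path.}
\end{equation}

\subsection*{Expected output}
The jumps $\delta(k)=z(0|k+1)-z(1|k)$ are uniformly bounded, because $\mathbb{X}$ and $\mathbb{U}$ are compact. We show that they tend to zero in probability.

Under Assumption~\ref{as:out}(a), the only cluster point of $s(k)$ is $s^*$. By \eqref{eq:gap}, $z(0|k)\to z^*$ and $z(1|k)\to Az^*+Bv^*=z^*$. So $\delta(k)\to0$ on every path.

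Under Assumption~\ref{as:out}(b), note that $\delta(k)\ne0$ forces $z(0|k+1)=x(k+1)$. As $w(k)$ is independent of $(x(k),u(k))$, for every $r>0$ we have
\begin{align*}
\Prob(\delta(k)\ne0)\le{}&\Prob(\|Cz(0|k+1)-y^*\|>r)\\
&+\sup_a\Prob(\|Cw(0)-a\|\le r).
\end{align*}
The first term vanishes as $k\to\infty$ by \eqref{eq:nomlim}. The second vanishes as $r\to0$. Otherwise there would be shrinking balls whose masses are bounded below. Their centers would be bounded and would accumulate at an atom.

In both cases bounded convergence gives $\E\{\delta(k)\}\to0$. By \eqref{eq:pred},
\begin{equation*}
\E\{e(k+1)\}=A_K\E\{e(k)\}-\E\{\delta(k)\},
\end{equation*}
so $\E\{e(k)\}\to0$, because $A_K$ is Schur stable. With \eqref{eq:nomlim} and bounded convergence,
\begin{equation*}
\E\{y(k)\}=\E\{Cz(0|k)\}+C\,\E\{e(k)\}\to y^* .
\end{equation*}
This proves (ii). \hfill$\blacksquare$

\end{document}
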